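\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nullset}{\mathcal{H}_{0}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\lfdr}{\mathrm{lfdr}}
\newcommand{\pow}{\mathrm{Pow}}
\newcommand{\loss}{\mathrm{Loss}}
\newcommand{\Vhat}{\widehat{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{Power of Ordered Hypothesis Testing with Learned Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive SeqStep compares the p-values in an initial segment of a list with a single threshold that is fixed beforehand. Lei and Fithian (2016) proved that it controls the false discovery rate (FDR) and computed its limiting power when a constant fraction of the hypotheses is non-null. They asked whether the threshold could be learned from the data and allowed to vary along the list. We give a procedure without tuning parameters that searches over all nonincreasing threshold sequences, controls the FDR in finite samples, and matches the best sequence up to an explicit loss at every sparsity level. If that sequence makes $d$ discoveries among $n$ hypotheses and $L=\log(en/d)$, the loss in level and in the fraction of discoveries is of order $\sqrt{L/d}\,\log^{3/4}(e+d/L)$. We prove that this order is minimax optimal for independent p-values. For the varying coefficient two-groups model with a monotone prior, we prove that the minimax order is $\sqrt{L/d}$. In both settings the oracle can be matched if and only if $d/\log n\to\infty$.
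\end{abstract}

\section{Introduction}

The false discovery rate of Benjamini and Hochberg (1995) is the standard error criterion when many hypotheses are tested together. Let $p_1,\dots,p_n\in(0,1]$ be p-values for $H_1,\dots,H_n$, and let $\nullset$ index the true nulls. For a procedure with $R$ discoveries, $V$ of them in $\nullset$, put
\[
\fdp=\frac{V}{R\vee1},\qquad \fdr=\E\,\fdp .
\]
The aim is to discover as much as possible while keeping $\fdr\le q$.

In ordered testing, the hypotheses come ranked by prior plausibility. ForwardStop (G'Sell et al., 2016) and other accumulation tests (AT; Li and Barber, 2017) reject an initial segment of the list. Selective SeqStep (SS; Barber and Cand\`es, 2015) and Adaptive SeqStep (AS; Lei and Fithian, 2016) reject those p-values in an initial segment that fall below a fixed threshold. The main theorem of Lei and Fithian (2016) gives the limiting power of AS in a varying coefficient two-groups (VCT) model. That limit depends strongly on the threshold and can be zero. They leave open how to choose the threshold from the data and how to let it change along the list.

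Later work addresses these questions in several ways. AdaPT (Lei and Fithian, 2018), cross-weighting (Ignatiadis and Huber, 2021) and CLAW (Zhao and Sun, 2025) learn from side information with finite-sample FDR control, using masked, held-out or calibration data. SABHA (Li and Barber, 2019) learns bounded monotone weights from the large p-values, at the price of an inflated FDR bound. Roquain and van de Wiel (2009) prove a finite-sample oracle inequality when the alternatives are known. For unknown alternatives, Durand (2019) and Cao, Chen and Zhang (2022) obtain asymptotic FDR and power guarantees, for grouped and ordered hypotheses respectively. For a fixed threshold, Katsevich and Ramdas (2020) and Meah, Blanchard and Roquain (2023) bound the FDP simultaneously over stopping indices, the latter also in a sparse VCT model. Ramdas (2026) enlarges the rejection set of a given AS procedure by e-closure. To our knowledge, none of this work guarantees the power of the best unknown monotone threshold sequence at all sparsity levels, or determines what learning that sequence must cost. We do both.

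Section~\ref{sec:proc} defines the procedure and states its FDR guarantee. Section~\ref{sec:power} gives its power in finite samples. Section~\ref{sec:comp} compares it first with AS, SS and AT, and then with every FDR-controlling procedure. Section~\ref{sec:conc} discusses what remains open. The theorems are proved in the appendices. Throughout, $n\ge2$ and $q\in(0,1)$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are positive and depend only on $q$.

\section{Ordered Testing and Staircase SeqStep}\label{sec:proc}

Call $s=(s_1,\dots,s_n)$ a \emph{staircase} if $1\ge s_1\ge\dots\ge s_n\ge0$, and call $|s|=\sum_is_i$ its area. The staircase rejects $H_i$ when $p_i\le s_i$. Write $R(s)$ and $V(s)$ for its numbers of discoveries and false discoveries. Following Storey, Taylor and Siegmund (2004), one can estimate $V(s)$ by
\[
\Vhat(s,\lambda)=\frac1{1-\lambda}\sum_{i=1}^n s_iI(p_i>\lambda),\qquad 0\le\lambda<1 .
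\]
AT, SS and AS use only \emph{rectangles} $s_i=xI(i\le k)$ of a prespecified height $x$. With $A(\lambda,k)=\sum_{i\le k}I(p_i>\lambda)$ and fixed $x\le\lambda$, AS solves
\[
\max_k R(s)\quad\text{s.t.}\quad \frac{x}{1-\lambda}\cdot\frac{1+A(\lambda,k)}{R(s)\vee1}\le q .
\]
SS takes $\lambda=x$, and AT takes $x=1$ with a different estimator.

Maximizing over $x$ as well destroys FDR control. Suppose that all p-values are independent uniform nulls, and let $\lambda=1/2$. If $p_k\le q/(2k)$ for some $k$, then AS with $x=p_k$ makes a rejection. The tuned procedure therefore has $\fdr\ge1-n^{-q/2}$.

We correct for the search with a simultaneous confidence bound, a general device that goes back at least to Genovese and Wasserman (2006). Put $\delta=q/n^2$ and $\ell=1+2\log(2n^2/\delta)$. We first bound the number of nulls among the first $k$ hypotheses, and the area that $s$ spends on nulls, by
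\[
\widehat N(k)=k\wedge\inf_{0\le\lambda<1}\frac{\big(\sqrt{A(\lambda,k)}+\sqrt\ell\,\big)^2}{1-\lambda},
\qquad
\hat a(s)=\sum_{k=1}^n(s_k-s_{k+1})\widehat N(k),
\]
where $s_{n+1}=0$. Next we ask how many nulls a staircase of a given area can capture. For i.i.d.\ uniform $U_1,\dots,U_n$ and $a=1,\dots,n$, let
\[
M(a)=\max_{|s|\le a}\sum_{i=1}^nI(U_i\le s_i),\qquad
b(a)=\min\Big\{b\in\mathbb Z:\ P(M(a)>b)\le\frac{\delta}{2n}\Big\},
\]
the maximum being over staircases. Set $V^+(s)=b(\lceil\hat a(s)\rceil\vee1)$. Our procedure, \emph{Staircase SeqStep} (ST), solves
\begin{equation}\label{eq:st}
\max_{s\text{ a staircase}}R(s)\quad\text{s.t.}\quad V^+(s)\le(q-\delta)R(s),
\end{equation}
with a fixed rule for ties. It rejects nothing if no staircase is feasible. We write $R_{ST}$ and $T_{ST}$ for its numbers of discoveries and true discoveries.

The table $b$ depends only on $n$ and $q$. With $\widehat N(0)=0$, we have $\hat a(s)=\sum_is_i(\widehat N(i)-\widehat N(i-1))$, and these coefficients are nonnegative. So it suffices to consider $s_i\in\{0,p_1,\dots,p_n\}$. Given $b$, dynamic programming over the index, the current height and the current number of rejections solves \eqref{eq:st} in $O(n^3)$ operations.

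\begin{theorem}\label{thm:fdr}
Suppose that the null p-values are independent of one another and satisfy $P(p_i\le x)\le x$ for all $x\in[0,1]$. With probability at least $1-\delta$, $V(s)\le V^+(s)$ for all staircases $s$. Consequently ST satisfies
\[
\fdr\le q\qquad\text{and}\qquad P(\fdp>q)\le q/n^2 .
\]
\end{theorem}

Appendix A contains the proof. The assumptions are weaker than those in Theorem 1 of Lei and Fithian (2016). The nulls need not be identically distributed, and the non-null p-values may depend on them arbitrarily.

\section{Finite-Sample Power Calculation}\label{sec:power}

\subsection{The VCT Model}

For a deterministic staircase, let
\[
r(s)=\E R(s),\qquad v_\lambda(s)=\E\Vhat(s,\lambda).
\]
We use a finite-sample version of the model of Lei and Fithian (2016), in which every parameter may depend on $n$.

\begin{definition}[VCT model]
The pairs $(\theta_i,p_i)$ are independent, where $\theta_i=I(i\notin\nullset)$ has mean $\pi_i$. Null p-values are uniform. Non-null p-values have a continuous concave distribution function $F_1$ on $[0,1]$, with $F_1(0)=0$.
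\end{definition}

In this model $r(s)=t(s)+v(s)$, where
\[
t(s)=\sum_i\pi_iF_1(s_i),\qquad v(s)=\sum_i(1-\pi_i)s_i
\]
are the expected numbers of true and false discoveries. Put $\nu(\lambda)=(1-F_1(\lambda))/(1-\lambda)$. Since $F_1(x)\ge x$,
\begin{equation}\label{eq:bias}
v_\lambda(s)=v(s)+\nu(\lambda)\sum_i\pi_is_i\le v(s)+\nu(\lambda)r(s).
\end{equation}

\subsection{Power for ST}

For $1\le x\le n$, define
\[
L(x)=\log\frac{en}{x},\qquad
\eps(x)=\sqrt{\frac{L(x)}{x}}\,\log^{3/4}\Big(e+\frac{x}{L(x)}\Big),\qquad
\eps(x,\lambda)=\frac{\eps(x)}{\sqrt{1-\lambda}} .
\]
A heuristic explains this rate. A staircase of area $x$ lies below the hyperbola $s_i=x/i$, which spans about $L(x)$ dyadic ranges of $i$. If the area is shared equally, each range receives $m=x/L(x)$. By the upright matching theorem, a monotone curve fitted to $m$ uniform points captures an excess of order $\sqrt m\log^{3/4}m$. The excesses of all ranges add up to $x\eps(x)$. The next theorem shows that ST loses no more than this.

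\begin{theorem}\label{thm:power}
There is a constant $C$ such that the following hold for every $\lambda\in[0,1)$.
\begin{itemize}
\item[(a)] For every data set and every staircase $s$ with $R(s)\ge1$,
\[
\frac{\Vhat(s,\lambda)}{R(s)}\le q-C\eps(R(s),\lambda)\quad\Longrightarrow\quad R_{ST}\ge R(s).
\]
\item[(b)] Let the p-values be independent, with arbitrary distributions. If a staircase $s$ satisfies $r(s)\ge1$ and $v_\lambda(s)/r(s)\le q-C\eps(r(s),\lambda)$, then with probability at least $1-2/n^2$,
\[
R_{ST}\ge R(s)\ge\big(1-C\eps(r(s),\lambda)\big)\,r(s).
\]
\item[(c)] In a VCT model, let $s$ be a staircase with $t(s)\ge1$, and put $\eta=\nu(\lambda)+C\eps(t(s),\lambda)$. If $v(s)/r(s)\le q-\eta$, then with probability at least $1-3/n^2$,
\[
T_{ST}\ge\Big(1-\frac{2\eta}{1-q}\Big)\,t(s).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix B. Part (a) is deterministic, so $s$ and $\lambda$ may be chosen in hindsight. It covers AS with any threshold and any $\lambda$, run at the slightly reduced level. Parts (b) and (c) require no smoothness or monotonicity of $\pi_i$ and no lower bound on the non-null fraction. Note that $\eps(x)\to0$ exactly when $x/\log n\to\infty$.

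\section{Power Comparisons}\label{sec:comp}

\subsection{Comparison with AS, SS and AT}

Consider first the asymptotic setting of Lei and Fithian (2016). Here $F_1$ is fixed, with density $f_1$, and $\pi_i=\pi(i/n)$. We take $\pi$ to be Riemann integrable, write $\Pi(u)=u^{-1}\int_0^u\pi$, and assume $\Pi(1)>0$. The realized power is the fraction of non-nulls that are rejected. Define
\[
\pow^*=\sup\Big\{\frac{\int\pi F_1(\sigma)}{\Pi(1)}:\ (1-q)\int(1-\pi)\sigma<q\int\pi F_1(\sigma)\Big\},
\]
where $\sigma:[0,1]\to[0,1]$ is nonincreasing and $\sup\emptyset=0$. If $\pi$ is nonincreasing, the level curves of the local false discovery rate are nonincreasing too. These curves are the optimal thresholds (Lei and Fithian, 2018; Cao et al., 2022), so in that case the restriction to monotone $\sigma$ costs nothing.

\begin{corollary}\label{cor:limit}
If $f_1(1-)=0$, as for one-sided Gaussian alternatives, then $\liminf_n\pow_{ST}\ge\pow^*$ almost surely.
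\end{corollary}

\begin{proof}
Fix a feasible $\sigma$ and put $s_i=\sigma(i/n)$. Since $\nu(\lambda)\to0$ as $\lambda\to1$, Theorem~\ref{thm:power}(c) applies for every fixed $\lambda$ close to $1$ and all large $n$. By Hoeffding's inequality and the Borel--Cantelli lemma, the non-null fraction tends to $\Pi(1)$ and the conclusion of (c) eventually holds, almost surely. Now let $\lambda\to1$ and take a maximizing sequence of functions $\sigma$.
\end{proof}

Assume also, as in Theorem 2 of Lei and Fithian (2016), that $\Pi$ is Lipschitz and that $\Pi$ and $f_1$ are strictly decreasing. The power of AS with threshold $x$ then tends to $F_1(x)\int_0^{u^*}\pi/\Pi(1)$, where $u^*$ is its limiting stopping fraction. For $0<u<u^*$, the rectangle of height $x$ and length $nu$ has $\lim v/r\le\lim v_\lambda/r<q$. Hence $\pow^*$ is at least the limiting power of AS and SS for \emph{every} choice of their parameters. The same holds for AT, whose limiting stopping fraction, if positive, satisfies $\Pi(u^*)\ge1-q$.

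If $f_1(1-)>0$, the null proportion is not identifiable, and our comparison is weaker. Theorem~\ref{thm:power}(b), applied to the same rectangles, shows that ST makes asymptotically at least as many discoveries as any AS procedure. Its limiting power is then at least $1-q$ times as large.

With sparse signals, the gain over rectangles can be unbounded. Let $k=\lceil\sqrt n\rceil$, $\pi_i=\frac12(1\wedge\sqrt{k/i})$ and $F_1(x)=\sqrt x$. A rectangle of area $a$ has $t\le\sqrt{ka}$ and $v\ge a/2$, so $v\le qr$ forces $r\lesssim\sqrt n$. On the other hand, the staircase $s_i=\frac{q^2}{16}(1\wedge k/i)$ has $v_0(s)=|s|=\frac q2t(s)$ and $t(s)\asymp\sqrt n\log n$. By Theorems~\ref{thm:fdr} and~\ref{thm:power}(b), $T_{ST}\gtrsim\sqrt n\log n$ with probability tending to one.

\subsection{Comparison with All Valid Procedures}

Call a possibly randomized procedure \emph{valid} if $\fdr\le q$ whenever $\nullset$ is fixed, the p-values are independent, and the null ones are uniform. Its rejection set may have any shape. Let $\cP_{\rm all}$ be the class of all laws of $n$ independent p-values. Let $\cP_{\rm VCT}$ be the class of VCT models with $\pi_1\ge\dots\ge\pi_n$.

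\begin{definition}[Minimax loss]
For a class $\cP$, let $\cP(d,\beta)$ consist of the laws in $\cP$ under which some staircase has $r(s)\ge d$ and $v_{1/2}(s)\le(q-\beta)r(s)$. Then $\loss(d;\cP)$ is the infimum of those $\beta>0$ for which some valid procedure satisfies
\[
\E(R\wedge d)\ge(1-\beta)d\qquad\text{under every law in }\cP(d,\beta).
\]
\end{definition}

Thus $\beta$ is both the handicap in level given to the oracle and the fraction of its discoveries that we may miss. The truncation at $d$ removes the reward for rejecting everything on a rare event, which FDR control permits (Heller and Rosset, 2021; Nie and Wu, 2023).

\begin{theorem}\label{thm:minimax}
There are constants $c,C$ such that, for $C\le d\le cn$,
\[
\loss(d;\cP_{\rm all})\asymp1\wedge\eps(d),\qquad
\loss(d;\cP_{\rm VCT})\asymp1\wedge\sqrt{\frac{\log(en/d)}{d}} .
\]
ST attains the first rate for all $d$ simultaneously. In this range of $d$, either loss tends to zero if and only if $d/\log n\to\infty$.
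\end{theorem}

The proof is in Appendix C. The theorem shows that the rate $\eps$ in Theorem~\ref{thm:power}(b) cannot be improved by any valid procedure, down to the exponent $3/4$. In the VCT model, ST reaches the sharp threshold $d\gg\log n$, and its loss is optimal up to the factor $\log^{3/4}(e+d/L(d))$. A second procedure removes this factor by using the fact that $P(p_i\le x)-x$ has rank one as a function of $(i,x)$. The lower bounds use only models whose non-null p-values lie below $1/3$. There $v_{1/2}(s)$ is exactly the expected number of false discoveries, so the loss does not come from bias in Storey's estimator.

\section{Conclusions and Future Directions}\label{sec:conc}

The threshold of AS can be replaced by a whole monotone sequence learned from the same data, with finite-sample FDR control under weaker assumptions. The cost of doing so is governed by the number of discoveries per dyadic range of the list, and Theorem~\ref{thm:minimax} determines it up to constants.

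We have not optimized those constants or studied ST numerically. For moderate $n$, a well-tuned AS procedure may make more discoveries. Our optimal procedure for $\cP_{\rm VCT}$ is randomized, takes $d$ as an input, and serves only to establish the rate. An efficient version that adapts to $d$ would be useful. It would also be of interest to know the minimax loss when the null p-values are dependent.

\section*{Appendix A: Proof of Theorem \ref{thm:fdr}}

By the randomized probability integral transform, there are independent uniform variables $U_i\le p_i$, $i\in\nullset$. List them in their original order and append further independent uniforms to obtain $n$ variables. Define $M(a)$ from this list. A staircase restricted to $\nullset$ and padded with zeros is a staircase of area $a_0(s)=\sum_{i\in\nullset}s_i$. By a union bound over $a$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:Vb}
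V(s)\le M(\lceil a_0(s)\rceil\vee1)\le b(\lceil a_0(s)\rceil\vee1)\qquad\text{for all }s.
\end{equation}

Let $N_0(k)=|\nullset\cap\{1,\dots,k\}|$ and $z=\log(2n^2/\delta)$. The count $A(\lambda,k)$ is bounded below by a binomial variable with mean $\mu=(1-\lambda)N_0(k)$. By Chernoff's bound, $A(\lambda,k)\ge\mu-\sqrt{2\mu z}$ with probability at least $1-e^{-z}$, and this inequality implies $\sqrt\mu\le\sqrt{A(\lambda,k)}+\sqrt{2z}$. With probability at least $1-\delta/2$, it holds for all $k\le n$ and all $\lambda\in\{0,1/n,\dots,1\}$, the case $\lambda=1$ being trivial. Rounding an arbitrary $\lambda$ up to this grid gives
\[
(1-\lambda)N_0(k)\le\big(\sqrt{A(\lambda,k)}+\sqrt{2z}\big)^2+1\le\big(\sqrt{A(\lambda,k)}+\sqrt\ell\,\big)^2 .
\]
Hence $N_0\le\widehat N$, and so $a_0(s)=\sum_k(s_k-s_{k+1})N_0(k)\le\hat a(s)$. Since $b$ is nondecreasing, \eqref{eq:Vb} gives $V(s)\le V^+(s)$ for all $s$, with probability at least $1-\delta$. On this event ST has $\fdp\le q-\delta$. Therefore $\fdr\le q$. \qed

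\section*{Appendix B: Proof of Theorem \ref{thm:power}}

Let $\phi(y)=\sqrt y\log^{3/4}(e+y)$. Then $\phi$ increases and $\phi(y)/y$ decreases. Both $xL(x)$ and $x/L(x)$ increase on $[1,n]$. It follows that $\eps(x)$ decreases and that $x\eps(x)=L(x)\phi(x/L(x))$ increases. Also, with $L=L(x)$,
\begin{equation}\label{eq:logn}
\log(en)=L+\log L+\log(x/L)\le3L\log(e+x/L)\le3x\eps(x)^2 .
\end{equation}
We use three known results.

\emph{Maximal inequality.} For independent centered $X_i$, summation by parts and Doob's inequality give
\begin{equation}\label{eq:doob}
\E\sup_{h\ge u_1\ge u_2\ge\dots\ge0}\Big|\sum_iu_iX_i\Big|\le2h\Big(\sum_i\operatorname{Var}X_i\Big)^{1/2}.
\end{equation}

\emph{Concentration.} Call $Z=\sup_g\sum_ig_i(X_i)$ an \emph{empirical supremum with variance $\sigma^2$} if the $X_i$ are independent, the class is countable, the summands are centered and lie in $[-1,1]$, and each sum has variance at most $\sigma^2$. By right-continuity, our suprema over thresholds can be taken over countable sets. Klein and Rio (2005, Theorems 1.1(c) and 1.2(c)) prove that, for either sign and $x>0$,
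\begin{equation}\label{eq:kr}
P\big(\pm(Z-\E Z)\ge x\big)\le\exp\Big(-\frac{x^2}{2\sigma^2+4\E Z+3x}\Big).
\end{equation}
In particular, $Z\le2\E Z+\sqrt{2\sigma^2z}+4z$ with probability at least $1-e^{-z}$.

\emph{Upright matching} (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). Take two independent samples of $k\ge2$ uniform points in the unit square. Match as many points of the first sample as possible to distinct points of the second lying to their upper right. The expected number $\Gamma_k$ of unmatched points of the first sample satisfies $\Gamma_k\asymp\sqrt k\log^{3/4}k$. (The high-probability form of this theorem implies the form stated here, since moving one point changes the count by at most one.)

\begin{lemma}\label{lem:match}
For i.i.d.\ uniform $U_i$ and $\kappa\in(0,1]$, let
\[
D(N,\kappa)=\sup_{\kappa\ge u_1\ge\dots\ge u_N\ge0}\ \sum_{i=1}^N\big(I(U_i\le u_i)-u_i\big).
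\]
Then $\E D(N,\kappa)\le C\phi(y)$ for $y\ge1\vee N\kappa$, and $\E D(N,\kappa)\ge c\phi(N\kappa)$ if $N\kappa\ge C$.
\end{lemma}

\begin{proof}
By Hall's theorem and reflection, $\Gamma_k$ is the expected maximum, over lower sets of the square, of the difference between the counts of the two samples. For one sample $(X_i,Y_i)_{i\le k}$, let $\Gamma_k'$ be the expected supremum of $\sum_iI(Y_i\le u(X_i))-k\int u$ over nonincreasing $u:[0,1]\to[0,1]$. Jensen's inequality gives $\Gamma_k'\le\Gamma_k$. The triangle inequality gives $\Gamma_k\le2\Gamma_k'$, because the complement of a lower set is a reflected lower set.

Replacing $k\int u$ by $\sum_iu(X_i)$ changes the supremum by at most $k$ times the Kolmogorov--Smirnov statistic of the $X_i$, hence by $O(\sqrt k)$ in expectation. After sorting the $X_i$, we find that $\gamma_k=\E D(k,1)$ satisfies $c\phi(k)-C\sqrt k\le\gamma_k\le C\phi(k)$. Also $\gamma_k\ge0$, and we set $\gamma_0=0$.

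For general $\kappa$, write $u_i=\kappa y_i$ and $\chi_i=I(U_i\le\kappa)$. The sum defining $D$ equals
\[
\sum_i\chi_i\big(I(U_i/\kappa\le y_i)-y_i\big)+\sum_i(\chi_i-\kappa)y_i .
\]
Condition on the $\chi_i$ in the first term and apply \eqref{eq:doob} to the second. This gives $|\E D(N,\kappa)-\E\gamma_B|\le2\sqrt{N\kappa}$, where $B\sim\mathrm{Binom}(N,\kappa)$. The upper bound follows from $\phi(B)\le(1+B/y)\phi(y)$. The lower bound follows from $P(B\ge N\kappa/2)\ge1/2$ for $N\kappa\ge8$.
\end{proof}

\begin{lemma}\label{lem:alloc}
Split independent observations into blocks indexed by $j$. Let $m\ge1$ and $\mu\ge\sqrt m$. For each integer $k\ge1$, let $Z_{j,k}$ be an empirical supremum on block $j$ with variance $km$ and $\E Z_{j,k}\le k\mu$. For an integer $K\ge1$ and $z>0$, with probability at least $1-e^{-z}$,
\[
\sum_jZ_{j,k_j}\le C\big(K\mu+\sqrt{Kmz}+z\big)\qquad\text{whenever }\sum_jk_j\le K .
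\]
\end{lemma}

\begin{proof}
There are at most $2^K$ such tuples of positive integers. For each of them, the sum is an empirical supremum with variance $Km$ and mean at most $K\mu$. Apply \eqref{eq:kr} with failure probability $e^{-z-K}$ and take a union bound.
\end{proof}

For an integer $a\le n$, the \emph{dyadic blocks} are $I_0=\{1,\dots,a\}$ and the nonempty sets $I_j=\{i\le n:2^{j-1}a<i\le2^ja\}$, $j\ge1$. There are $O(L(a))$ of them. Since $|I_j|\le2|I_{j-1}|$, every sequence $1\ge y_1\ge\dots\ge y_n\ge0$ satisfies
\begin{equation}\label{eq:dyadic}
\sum_j|I_j|\max_{i\in I_j}y_i\le a+2\sum_iy_i .
\end{equation}

\begin{lemma}\label{lem:b}
For $a=1,\dots,n$, we have $b(a)\le a+C\big(a\eps(a)+\log n\big)$.
\end{lemma}

\begin{proof}
Let $L=L(a)$ and $m=1\vee a/L$. Let $Z_{j,k}$ be the supremum of Lemma~\ref{lem:match} on the dyadic block $I_j$, with $\kappa=1\wedge km/|I_j|$. It has variance $km$ and mean at most $C\phi(km)\le Ck\phi(m)$.

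Given a staircase with $|s|\le a$, take $k_j=1\vee\lceil|I_j|\max_{I_j}s_i/m\rceil$. Then $\sum_iI(U_i\le s_i)\le a+\sum_jZ_{j,k_j}$, and $\sum_jk_j\le CL$ by \eqref{eq:dyadic}. Lemma~\ref{lem:alloc} with $z=\log(2n/\delta)\lesssim\log n$ gives
\[
b(a)-a\lesssim L\phi(m)+\sqrt{Lm\log n}+\log n .
\]
Finally, $L\phi(m)\le a\eps(a)+L\phi(1)$, $Lm\le a+L$ and $L\lesssim\log n$, while $\sqrt{a\log n}\lesssim a\eps(a)$ by \eqref{eq:logn}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:power}}]
The numbered constants below do not depend on the constant $C\ge1$ of the theorem.

(a) Write $R=R(s)$, $\Vhat=\Vhat(s,\lambda)$ and $\eps=\eps(R,\lambda)$. The hypothesis forces $\eps\le1$ and $\Vhat\le R$. By \eqref{eq:logn},
\[
1\le\frac{\log(en)}{1-\lambda}\le3\eps^2R\le3\eps R .
\]
The weights $s_k-s_{k+1}$ sum to at most one, and $\sum_k(s_k-s_{k+1})A(\lambda,k)=(1-\lambda)\Vhat$. Minkowski's inequality therefore gives
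\[
\sqrt{\hat a(s)}\le\sqrt{\Vhat}+\sqrt{\ell/(1-\lambda)} .
\]
As $\ell\lesssim\log n$, the integer $a=\lceil\hat a(s)\rceil\vee1$ is at most $\Vhat+C_1\eps R$. If $C\ge C_1$, then $a\le R$, so $a\eps(a)\le R\eps(R)\le\eps R$. By Lemma~\ref{lem:b} and $\delta R\le1$,
\[
V^+(s)+\delta R\le\Vhat+C_2\eps R
\]
for some $C_2\ge C_1\vee1$. For $C\ge C_2$ the right side is at most $qR$, so $s$ is feasible in \eqref{eq:st}.

(b) Write $r=r(s)$ and $\eps=\eps(r,\lambda)$. The hypothesis forces $\eps\le1/C$. The summands of $\Vhat(s,\lambda)$ lie in $[0,1/(1-\lambda)]$ and have total variance at most $r/(1-\lambda)$. By Bernstein's inequality and \eqref{eq:logn}, with probability at least $1-2/n^2$,
\[
R(s)\ge(1-C_3\eps)r,\qquad \Vhat(s,\lambda)\le v_\lambda(s)+C_3\eps r .
\]
Take $C\ge2C_2+2C_3$. Then $R(s)\ge r/2$, and the monotonicity of $\eps(x)$ and $x\eps(x)$ gives $\eps(R(s),\lambda)\le2\eps$. Moreover,
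\[
\Vhat(s,\lambda)\le\big(q-(2C_2+C_3)\eps\big)r\le(q-2C_2\eps)R(s).
\]
So (a), with constant $C_2$, applies.

(c) Let $u$ be the largest number in $[0,1]$ for which the staircase $s'=(s_i\vee u)_i$ satisfies $v(s')\le(q-\eta)r(s')$. It exists by continuity. Since $r(s')\ge t(s')\ge t(s)$, inequality \eqref{eq:bias} shows that $s'$ satisfies the hypothesis of (b). Hence $R_{ST}\ge R(s')\ge(1-\eta)r(s')$ with probability at least $1-2/n^2$.

If $u<1$, the constraint on $s'$ is tight, so $r(s')=t(s')/(1-q+\eta)$. By Theorem~\ref{thm:fdr}, outside a further event of probability at most $1/n^2$,
\[
T_{ST}\ge(1-q)R_{ST}\ge\frac{(1-q)(1-\eta)}{1-q+\eta}\,t(s)\ge\Big(1-\frac{2\eta}{1-q}\Big)t(s).
\]
If $u=1$, then $R(s')=n$ and ST rejects every non-null. The number of non-nulls has mean at least $t(s)$. By Chernoff's bound and \eqref{eq:logn}, it is at least $(1-\eta)t(s)$ with probability at least $1-1/n^2$, provided $C\ge4$.
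\end{proof}

\section*{Appendix C: Proof of Theorem \ref{thm:minimax}}

Both losses are at most one. Theorem~\ref{thm:fdr} and Theorem~\ref{thm:power}(b) with $\lambda=1/2$ show that ST attains $\beta\lesssim\eps(d)$ on $\cP_{\rm all}$, since $\eps$ decreases and $\eps(d)\ge n^{-2}$. It remains to prove the two lower bounds and the upper bound for $\cP_{\rm VCT}$.

\subsection*{C.1\quad Lower Bounds}

The first lemma is a truncated form of the usual Lagrangian argument for local false discovery rates; see, for example, Heller and Rosset (2021).

\begin{lemma}\label{lem:bayes}
Draw the labels and p-values from a mixture of models with independent p-values and uniform nulls. Let $\lfdr_i=P(i\in\nullset\mid p_1,\dots,p_n)$, and for $\tau>0$ let $G=\sum_i(\tau-\lfdr_i)_+$. For $d\ge1$, every valid procedure satisfies
\[
\tau\,\E(R\wedge d)\le qd+\E G .
\]
\end{lemma}

\begin{proof}
Given the p-values and the rejection set, the mean of $V$ is the sum of $\lfdr_i$ over the rejected hypotheses. This sum is at least $\tau R-G$. Hence
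\[
q\ge\E\frac{V}{R\vee d}\ge\E\frac{\tau R-G}{R\vee d}\ge\frac{\tau\,\E(R\wedge d)-\E G}{d}.\qedhere
\]
\end{proof}

We now build a base model in which many ranges of the list are equally hard. Put $\rho=(1-q)/5$ and $\tau=1/(1+\rho)\ge5/6$. For $j\ge1$, put
\[
h_j=3^{-j},\qquad e_j=\tfrac34\,2^j,\qquad \omega_j=\rho/e_j,\qquad \bar\pi_j=\frac{\omega_j}{1+\omega_j}.
\]
Let $f_1=e_j$ on $(h_{j+1},h_j]$ and $f_1=0$ on $(1/3,1]$. This is a nonincreasing density, and
\begin{equation}\label{eq:base}
F_1(h_j)=2e_jh_j,\qquad F_1(\tfrac23h_j)=\tfrac53e_jh_j,\qquad \bar\pi_je_j=\rho(1-\bar\pi_j),\qquad \omega_j\le\tfrac2{15}.
\end{equation}
Given integers $w,m,K$, the list begins with $w$ hypotheses having $\pi_i=1$. They are followed by blocks $B_1,\dots,B_K$, where $|B_j|=3^jm$ and $\pi_i=\bar\pi_j$ on $B_j$. All remaining hypotheses have $\pi_i=0$. We check later that the blocks fit in the list.

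Let $\cS_0$ be the set of staircases that equal $1$ on the first $w$ indices, take values in $[h_j/3,h_j]$ on $B_j$, vanish after $B_K$, and satisfy
\[
\sum_j\sum_{i\in B_j}(1-\bar\pi_j)\big(s_i-\tfrac23h_j\big)=0 .
\]
By \eqref{eq:base} and the linearity of $F_1$ on $[h_j/3,h_j]$, all members of $\cS_0$ have the same values of $v$ and $r$ in the base model, namely
\[
\bar v=\tfrac23m\sum_{j\le K}(1-\bar\pi_j)\in\big[\tfrac12mK,\tfrac23mK\big],\qquad
\bar r=w+\big(1+\tfrac52\rho\big)\bar v .
\]
For $i\in B_j$ and $p_i\in(h_{l+1},h_l]$, the base model has $\lfdr_i=1/(1+\rho2^{l-j})$. So a member of $\cS_0$ rejects whenever $\lfdr_i<\tau$ and never when $\lfdr_i>\tau$. Thus $\E G=\tau\bar r-\bar v$ in the base model. In every model below, non-null p-values are at most $1/3$, so $v_{1/2}(s)$ equals the expected number $v(s)$ of false discoveries.

\begin{lemma}\label{lem:priors}
Let $g(m)=\sqrt m$ if $\cP=\cP_{\rm VCT}$, and $g(m)=\phi(m)$ if $\cP=\cP_{\rm all}$. There are constants $c_1,m_0$ with the following property. For even $K\ge128$, $m\ge m_0$ and $\Delta=c_1Kg(m)$, there is a prior on models in $\cP$ with uniform nulls such that
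\begin{itemize}
\item[(i)] with prior probability at least $1-1/m$, some staircase has $r(s)\ge\bar r+\Delta$ and $v(s)\le\bar v+\Delta/8$;
\item[(ii)] under the resulting mixture, $\E G\le\tau\bar r-\bar v+\Delta/8$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof for $\cP_{\rm VCT}$]
Let $\xi_1,\xi_3,\dots,\xi_{K-1}$ be independent uniform signs, and let $\xi_{2j}=-\xi_{2j-1}$. Set $\pi_i=\bar\pi_j+\zeta\omega_j\xi_j$ on $B_j$, where $\zeta=c_0/\sqrt m$ and $c_0\le1/10$. These values lie in $[0.78\omega_j,1.1\omega_j]$, so the sequence $\pi_i$ is nonincreasing. Put $\Delta=\zeta\rho mK/12$.

For (i), take the staircase in $\cS_0$ whose value on $B_j$ is
\[
x_j=\frac23h_j+\frac{\xi_jh_j}{6(1-\bar\pi_j)} .
\]
The perturbation of the $\pi_i$ increases its expected number of true discoveries by
\[
\sum_j|B_j|\zeta\omega_j\xi_jF_1(x_j)=\zeta\rho m\sum_j\xi_j\Big(\frac53+\frac{\xi_j}{6(1-\bar\pi_j)}\Big)\ge2\Delta .
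\]
It changes $v$ by at most $\zeta m\sum_j\omega_j\le\frac43\zeta\rho m\le\Delta/8$ in absolute value. So (i) holds for every $\xi$.

For (ii), fix $i\in B_j$ and let $\mu_i=\E(\xi_j\mid p_k,\,k\ne i)$. Given the other p-values, $H_i$ is non-null with probability $x=\bar\pi_j+\zeta\omega_j\mu_i$, and the conditional mean of $(\tau-\lfdr_i)_+$ is
\[
\int_0^1\big(\tau xf_1(p)-(1-\tau)(1-x)\big)_+\,dp .
\]
The odds $x/(1-x)$ lie strictly between $\omega_j/2$ and $2\omega_j$. The integrand is therefore affine in $x$ for $p\le h_{j+1}$ and zero for $p>h_j$. For the remaining $p$, it equals $(\tau e_j+1-\tau)(x-\bar\pi_j)_+\le e_j|x-\bar\pi_j|$. Since $\E\mu_i=0$, summing over $i$ gives
\[
\E G\le\tau\bar r-\bar v+12\Delta\max_i\E|\mu_i| .
\]
Now $\E|\mu_i|$ is at most the total variation distance between the laws of the data given $\xi_j=1$ and given $\xi_j=-1$. These laws differ only on two blocks. For one observation in $B_j$, the two densities are at least $(1+\omega_jf_1)/2$ and differ by $2\zeta\omega_j|f_1-1|$. Their $\chi^2$ divergence is thus at most
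\[
8\zeta^2\Big(\omega_j^2+\sum_{l\ge1}3^{-l}\min\{4^{l-j},2^{l-j}\}\Big)\le56\,\zeta^23^{-j}.
\]
The Kullback--Leibler divergence over the two blocks is then at most $112c_0^2$. For small $c_0$, Pinsker's inequality gives $\E|\mu_i|\le1/96$, which proves (ii).
\end{proof}

\begin{proof}[Proof for $\cP_{\rm all}$]
Draw the labels $\theta_i$ and the non-null p-values from the base model and hold them fixed, leaving the nulls independent and uniform. This defines a random member of $\cP_{\rm all}$. The mixture is the base model, so (ii) holds.

In the drawn model, $r(s)=T(s)+v(s)$, where $T(s)=\sum_i\theta_iI(p_i\le s_i)$ and $v(s)=\sum_i(1-\theta_i)s_i$. Taking suprema over the members of $\cS_0$ with rational entries, put
\[
Z=\sup_s\big(T(s)-(\bar r-\bar v)\big),\qquad Z'=\sup_s|v(s)-\bar v| .
\]
Under the prior, both are empirical suprema with variance $CmK$. By \eqref{eq:doob},
\[
\E Z'\le\sum_j2h_j\sqrt{|B_j|}\lesssim\sqrt m .
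\]

To bound $\E Z$ from below, use thresholds $s_i=h_j/3+y_i$ with $0\le y_i\le h_j/3$ on the last third of $B_j$. The event $\{\theta_i=1,\ h_j/3<p_i\le s_i\}$ has probability $\bar\pi_je_jy_i$. So the supremum of the centered count of these events is distributed as $D(N,\kappa)$, with $N=|B_j|/3$ and $\kappa=\bar\pi_je_jh_j/3$. Here $N\kappa=\rho(1-\bar\pi_j)m/9\asymp m$.

Choose rational thresholds that come within one of this supremum. On the first two thirds of $B_j$, use the constant threshold that makes the block average $2h_j/3$. It lies in $[2h_j/3,5h_j/6]$, so the resulting staircase belongs to $\cS_0$. The centered count on the first two thirds has mean zero, because its threshold depends only on the last third. The centered count of non-nulls below $h_j/3$ in the last third does not depend on $s$, and also has mean zero. For large $m$, Lemma~\ref{lem:match} now gives $\E Z\ge4\Delta$, where $\Delta=c_1K\phi(m)$ and $c_1$ is small.

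For large $m$ we also have $\E Z'\le\Delta/16$. By \eqref{eq:kr},
\[
P(Z<2\Delta)+P(Z'>\Delta/8)\le2\exp\Big(-c\min\Big\{\frac{\Delta^2}{mK},\Delta\Big\}\Big)\le2e^{-c'\log^{3/2}m}\le\frac1m .
\]
Outside this event, a staircase that nearly attains $Z$ satisfies (i).
\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds}]
Let $K=2\lfloor c_2(L(d)\wedge d)\rfloor$ for a small constant $c_2$. The restriction $C\le d\le cn$, with $c$ and $C$ chosen after $c_2$, ensures $K\ge128$. Let $m$ be the largest integer with $\bar v+\Delta/4\le qd$. Then $m\asymp d/K$, with constants that do not depend on $c_2$. So $m$ exceeds any prescribed constant if $c_2$ is small. Increasing $m$ by one increases $\bar v+\Delta/4$ by $O(K)$, whence
\[
\bar v\ge qd-\Delta/4-O(K).
\]
We have $(1+\frac52\rho)\bar v\le\frac{1+q}2d$, and $\Delta/d\lesssim g(m)/m$ is small. We can therefore choose an integer $w\in[0,d]$ with $d\le\bar r+\Delta\le d+1$. The construction uses at most $4d\,3^K\le4d\sqrt{en/d}\le n$ hypotheses, so it fits.

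Put $\beta=\Delta/(8d)$. On the event in Lemma~\ref{lem:priors}(i), some staircase has $r(s)\ge d$ and $v(s)\le(q-\beta)d$, so the model lies in $\cP(d,\beta)$. Suppose that a valid procedure attains $\beta$. Lemmas~\ref{lem:bayes} and~\ref{lem:priors} give
\[
\tau\Big(1-\beta-\frac1m\Big)d\le qd+\tau\bar r-\bar v+\frac\Delta8\le\tau(d-\Delta)+\frac{3\Delta}8+O(K).
\]
Since $\tau\ge5/6$ and $d/m\lesssim K$, this implies $\Delta/3\le O(K)$. But $\Delta\ge c_1K\sqrt m$, a contradiction for large $m$.

A procedure that attains a smaller value also attains $\beta$. Hence $\loss(d;\cP)\ge\beta\asymp g(m)/m$. With $c_2$ now fixed, $m\asymp1\vee d/L(d)$, and both lower bounds follow.
\end{proof}

\subsection*{C.2\quad Upper Bound for the VCT Model}

The next lemma says that two rank-one arrays that are close on rectangles are close on staircases.

\begin{lemma}\label{lem:rank}
Let $\pi,\tilde\pi$ be nonnegative vectors of the same length. Let $H,\tilde H$ be nonnegative functions on a finite set $X\subset[0,1]$, with $H$ unimodal. Suppose that
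\[
\Big|H(y)\sum_{i\le k}\pi_i-\tilde H(y)\sum_{i\le k}\tilde\pi_i\Big|\le z\qquad\text{for all $k$ and all }y\in X .
\]
Then $|\sum_i\pi_iH(s_i)-\sum_i\tilde\pi_i\tilde H(s_i)|\le5z$ for every nonincreasing $s$ with values in $X$.
\end{lemma}

\begin{proof}
Rescale each pair so that its vector sums to one. If the vector vanishes, replace the pair by any probability vector and the zero function. Taking $k$ to be the last index gives $\|H-\tilde H\|_\infty\le z$. It follows that $\|H\|_\infty|\sum_{i\le k}(\pi_i-\tilde\pi_i)|\le2z$ for all $k$. The sequence $H(s_i)$ has total variation at most $2\|H\|_\infty$. Summation by parts thus gives $|\sum_i(\pi_i-\tilde\pi_i)H(s_i)|\le4z$. The remaining term is $|\sum_i\tilde\pi_i(H-\tilde H)(s_i)|\le z$.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bound}]
Write $L=L(d)$. We may assume $d\ge L$. We construct a valid procedure with $\E(R\wedge d)\ge d-C\sqrt{dL}$ on $\cP_{\rm VCT}(d,0)$, which contains $\cP_{\rm VCT}(d,\beta)$ for every $\beta>0$. As in Ignatiadis and Huber (2021), thresholds are learned on one fold and applied to the other.

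Let $X=\{0,1/n,\dots,1\}$, and let $\cS_1$ be the set of staircases with values in $X$ and area at most $d+1$. Put $H(x)=F_1(x)-x$, which is nonnegative and concave, and $Q_i(x)=P(p_i\le x)=x+\pi_iH(x)$.

\emph{Step 1: a comparator in $\cS_1$.} Take $s$ with $r(s)\ge d$ and $v_{1/2}(s)\le qr(s)$. Choose $u\in(0,1]$ with $r(us)=d$. By concavity $ur(s)\le d$, so $v_{1/2}(us)\le qd$. Round $us$ up to the grid $X$. Then set its last entries to zero, one at a time, until $r\le d+1$. The result $s^*$ satisfies
\[
d\le r(s^*)\le d+1,\qquad v_{1/2}(s^*)\le qd+1 .
\]
It lies in $\cS_1$ because $|s^*|\le r(s^*)$.

\emph{Step 2: estimating false discoveries.} Let $J$ be the set of odd indices or the set of even indices. Let $r_J$, $v_J$ and $\Vhat_J$ denote the sums defining $r$, $v_{1/2}$ and $\Vhat(\cdot,1/2)$, restricted to $J$. The sequences $Q_i(s_i)$, $s_i$ and $\pi_is_i$ are nonincreasing in $i$, and $v_{1/2}(s)=\sum_is_i-2H(1/2)\sum_i\pi_is_i$. Bounding alternating sums gives
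\begin{equation}\label{eq:folds}
|2r_J(s)-r(s)|\le1,\qquad|2v_J(s)-v_{1/2}(s)|\le2 .
\end{equation}
Use the dyadic blocks with $a=\lceil d\rceil$. Members of $\cS_1$ are at most $4\cdot2^{-j}$ on $I_j$. Applying \eqref{eq:doob} to each block gives
\begin{equation}\label{eq:verr}
\E\max_{s\in\cS_1}|\Vhat_J(s)-v_J(s)|\lesssim\sum_j2^{-j}\sqrt{2^jd}\lesssim\sqrt d .
\end{equation}

\emph{Step 3: estimating discoveries.} Fix a block $I_j$ and a height $x\in X$. For $k\in I_j$ and $y\in X\cap[0,x]$, let
\[
Y(k,y)=\sum_{i\in J\cap I_j,\ i\le k}\big(I(p_i\le y)-y\big),\qquad W_j(x)=\max_{k,y}|Y(k,y)-\E Y(k,y)| .
\]
The mean of $Y(k,y)$ is $H(y)\sum\pi_i$, with the sum over the same indices. Choose nonnegative $\tilde\pi,\tilde H$ that minimize $\max_{k,y}|Y(k,y)-\tilde H(y)\sum\tilde\pi_i|$ to within one. The array $Y$ takes finitely many values, so this choice is measurable. The fitted array is within $2W_j(x)+1$ of $\E Y$.

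For $s\in\cS_1$, use on $I_j$ the fit at height $x_j=\max_{I_j}s_i$, and define
\[
\hat r_J(s)=\sum_{i\in J}\big(s_i+\tilde\pi_i\tilde H(s_i)\big).
\]
Lemma~\ref{lem:rank} gives $|\hat r_J(s)-r_J(s)|\le5\sum_j(2W_j(x_j)+1)$.

Let $m=d/L$. Let $Z_{j,k}$ be the value of $W_j(x)$ at the largest $x\in X$ with $\sum_{I_j}Q_i(x)\le km$. This is an empirical supremum with variance $km$. Lower-left quadrants form a Vapnik--Chervonenkis class, so the expected supremum of their Rademacher sums over any $N$ points is $O(\sqrt N)$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). After symmetrization, only the points with $p_i\le x$ contribute. Hence $\E Z_{j,k}\lesssim\sqrt{km}\le k\sqrt m$.

If $r(s)\le d+1$, then \eqref{eq:dyadic}, applied to the sequence $Q_i(s_i)$, gives $\sum_j\sum_{I_j}Q_i(x_j)\lesssim d$. So $W_j(x_j)\le Z_{j,k_j}$ for positive integers $k_j$ with $\sum_jk_j\lesssim L$. Integrating the tail bound of Lemma~\ref{lem:alloc} yields
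\begin{equation}\label{eq:rerr}
\E\max_{s\in\cS_1:\ r(s)\le d+1}|\hat r_J(s)-r_J(s)|\lesssim L\sqrt m=\sqrt{dL}.
\end{equation}

\emph{Step 4: selection.} Let $\hat s^J$ minimize $(d-2\hat r_J(s))_++(2\Vhat_J(s)-qd)_+$ over $\cS_1$. Compare it with $s^*$ and use \eqref{eq:folds}--\eqref{eq:rerr}. This gives
\begin{equation}\label{eq:select}
\E\Big[\big(d-r(\hat s^J)\big)_++\big(v_{1/2}(\hat s^J)-qd\big)_+\Big]\lesssim\sqrt{dL}.
\end{equation}
The restriction in \eqref{eq:rerr} is harmless, since the first term vanishes when $r(\hat s^J)>d+1$.

Apply to each fold the staircase learned on the other. Let $R^\circ$, $V^\circ$ and $\Vhat^\circ$ be the resulting totals of candidate rejections, null candidates and estimated null candidates. Reject all candidates with probability
\[
\varpi=1\wedge\frac{q'R^\circ}{\Vhat^\circ\vee qd},\qquad q'=\frac{q}{1+C_0/\sqrt d},
\]
and otherwise reject nothing.

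\emph{Step 5: validity.} The procedure is defined for all data, and this step does not use the VCT model. On each fold, the contribution to $V^\circ-\Vhat^\circ$ is at most the sum over its nulls of $I(p_i\le s_i)-2s_iI(p_i>1/2)$, where $s$ is the staircase applied to that fold. Given the other fold, this sum has mean zero and variance at most $3(d+1)$. So $\E(V^\circ-\Vhat^\circ)_+\lesssim\sqrt d$, and for large $C_0$,
\[
\fdr\le q'\,\E\frac{V^\circ}{\Vhat^\circ\vee qd}\le q'\Big(1+\frac{\E(V^\circ-\Vhat^\circ)_+}{qd}\Big)\le q .
\]

\emph{Step 6: power.} Let $S$ be a sum of independent Bernoulli variables with mean $\mu$. Then
\[
\E(d/2-S)_+\le(d/2-\mu)_++\sqrt{d/2}.
\]
This follows from $\operatorname{Var}S\le\mu$ if $\mu\le d/2$, and otherwise by first replacing $S$ with the smaller variable $dS/(2\mu)$. Apply this bound to the number of candidates in each fold, given the other fold. The conditional variance of each fold's part of $\Vhat^\circ$ is also $O(d)$. By \eqref{eq:folds} and \eqref{eq:select}, the variables
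\[
\alpha_1=(1-R^\circ/d)_+,\qquad \alpha_2=\big(\Vhat^\circ/(qd)-1\big)_+
\]
therefore have means $O(\sqrt{L/d})$. Since
\[
\varpi\ge\frac{q'}q\cdot\frac{1-\alpha_1}{1+\alpha_2}\ge1-\frac{C_0}{\sqrt d}-\alpha_1-\alpha_2,
\]
we conclude that $\E(R\wedge d)/d=\E[\varpi(1-\alpha_1)]\ge1-C\sqrt{L/d}$.
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barber, R. F., and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.}, 43, 2055--2085.
\item Benjamini, Y., and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57, 289--300.
\item Cao, H., Chen, J., and Zhang, X. (2022). Optimal false discovery rate control for large scale multiple testing with auxiliary information. \emph{Ann. Statist.}, 50, 807--857.
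\item Durand, G. (2019). Adaptive p-value weighting with power optimality. \emph{Electron. J. Stat.}, 13, 3336--3385.
\item Genovese, C. R., and Wasserman, L. (2006). Exceedance control of the false discovery proportion. \emph{J. Amer. Statist. Assoc.}, 101, 1408--1417.
\item G'Sell, M. G., Wager, S., Chouldechova, A., and Tibshirani, R. (2016). Sequential selection procedures and false discovery rate control. \emph{J. R. Stat. Soc. B}, 78, 423--444.
\item Heller, R., and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. \emph{J. R. Stat. Soc. B}, 83, 133--155.
\item Ignatiadis, N., and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B}, 83, 720--751.
\item Katsevich, E., and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.}, 48, 3465--3487.
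\item Klein, T., and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 33, 1060--1077.
\item Lei, L., and Fithian, W. (2016). Power of ordered hypothesis testing. \emph{Proc. 33rd International Conference on Machine Learning}. arXiv:1606.01969.
\item Lei, L., and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B}, 80, 649--679.
\item Leighton, T., and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9, 161--187.
\item Li, A., and Barber, R. F. (2017). Accumulation tests for FDR control in ordered hypothesis testing. \emph{J. Amer. Statist. Assoc.}, 112, 837--849.
\item Li, A., and Barber, R. F. (2019). Multiple testing with the structure-adaptive Benjamini--Hochberg algorithm. \emph{J. R. Stat. Soc. B}, 81, 45--74.
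\item Meah, I., Blanchard, G., and Roquain, E. (2023). False discovery proportion envelopes with $m$-consistency. arXiv:2306.07819.
\item Nie, Y., and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
\item Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.
\item Rhee, W. T., and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem. \emph{Trans. Amer. Math. Soc.}, 307, 109--125.
\item Roquain, E., and van de Wiel, M. A. (2009). Optimal weighting for false discovery rate control. \emph{Electron. J. Stat.}, 3, 678--711.
\item Shor, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica}, 6, 179--200.
\item Storey, J. D., Taylor, J. E., and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B}, 66, 187--205.
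\item van der Vaart, A. W., and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Zhao, Z., and Sun, W. (2025). A conformalized empirical Bayes method for multiple testing with side information. arXiv:2502.19667.
\end{list}
\endgroup

\end{document}
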